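# Best Response Processes That Return to Equilibrium on a Fractal Set of Times

Claude

*Autonomous unpublished manuscript*

**Abstract**

The best response dynamic can have solutions that leave a Nash equilibrium and later return to it. We ask whether a large finite population of optimizing agents ever follows such solutions. We show that it does, in an open set of matrix games, and that the outcome is governed by an exponent $\theta$ that is computed from the payoffs and takes every positive value. If $\theta<1$, every large population limit is a random solution whose visits to the equilibrium form a set of times of Hausdorff dimension $\theta$. If $\theta\ge1$, the limit stays at the equilibrium, and a population of size $N$ leaves it after an expected time of order $\log N$ when $\theta=1$ and $N^{\theta-1}$ when $\theta>1$. The stationary distributions obey two-sided power laws, and they concentrate on the equilibrium exactly when $\theta\ge1$.

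## 1. Introduction

When $N$ agents take turns switching to exact best responses, their aggregate behavior is approximated by a differential inclusion, the best response dynamic of Gilboa and Matsui (1991). Roth and Sandholm (2013), extending Benaïm (1998), prove that over finite horizons the process is likely to be close to some solution, and that its stationary distributions concentrate on the Birkhoff center.

These theorems leave open what happens at a mixed equilibrium from which many solutions start. Roth and Sandholm (2013, Section 4.3) study this issue in examples. In their coordination game, the Markov process either stays put or leaves at once. In Zeeman's game there are solutions that leave the equilibrium and come back, as often as one likes. But those solutions slide along a segment that the process cannot follow. This raises the question answered here: *can round trips from an equilibrium survive in the large population limit, and if so, how often do they occur?*

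We identify a class of games, which we call *excitable*, in which the way out of an equilibrium $x^*$ is an unstable spiral, and solutions that fall off the spiral return to $x^*$. The process makes one attempt after another to leave. We show that an attempt displaces $\varrho$ agents with probability of order $\varrho^{-\theta}$, where $\theta$ depends on the two multipliers of the spiral. If $\theta>1$, long excursions are rare and $x^*$ is metastable, but on a polynomial time scale, unlike the exponential one familiar from attractors (Benaïm and Weibull (2003)). If $\theta<1$, excursions of all sizes survive in the limit, which visits $x^*$ uncountably often but spends no time there. Both regimes occur on open sets of $8\times8$ games.

Earlier limit theorems for exact best response processes, such as those of Gorodeisky (2009), concern dynamics with unique solutions. For differential equations with a homogeneous singular point, Drivas and Mailybaev (2021) and Drivas et al. (2020) study regularizations that either trap a solution at the singularity or expel it along an attractor of a renormalized system, possibly at random. Our limits with $\theta<1$ fit neither description, because the outgoing orbit is a saddle. In queueing theory, Bramson (2011) gives a positive recurrent reflecting Brownian motion with a divergent fluid path. MacPhee et al. (2007) obtain continuously varying moment thresholds in polling systems, where the cause is random resampling of the parameters. Here the parameters are fixed.

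The closest precedent for our mechanism is the theory of small noise diffusions near unstable equilibria and heteroclinic networks (Bakhtin and Pajor-Gyulai (2020), Bakhtin and Chen (2021), Bakhtin et al. (2022)). There, polynomially rare events are estimated by a local limit theorem for the unstable coordinate. We use that idea for a lattice process with discontinuous drift, at all scales from one agent to $N$. We also use the invasion graphs of Hofbauer and Schreiber (2022), and a monotonicity property of fictitious play from Monderer et al. (1997).

Section 2 defines the processes and the games. Section 3 states the results, Section 4 constructs the games, and Section 5 gives the proofs.

## 2. Definitions

### 2.1 Best response processes

Let $S=\{1,\dots,d\}$ be the strategy set, $X\subset\mathbb R^d$ the simplex, and $TX=\{y:\sum_iy_i=0\}$. A matrix game has payoffs $Ax$. Adding a constant to a column does not change best responses, so we normalize $A_{ii}=0$. For $y\in\mathbb R^d$, let $\mathrm{br}(y)=\operatorname{argmax}_i(Ay)_i$, and let $BR(y)\subset X$ be the set of mixtures of these strategies.

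The *best response process* is the Markov chain on $X\cap\frac1N\mathbb Z^d$ given by
$$X^N_{k+1}=X^N_k+\tfrac1N(e_{I_k}-e_{J_k}).$$
Given the past, the revising agent's old strategy $J_k$ has law $X^N_k$. The new strategy $I_k$ is drawn independently from an arbitrary selection $\sigma^N(X^N_k)\in BR(X^N_k)$. This is the process of Roth and Sandholm (2013, Examples 4.1 and 4.5), with ties broken without regard to the agent's old strategy. For almost every $A$ there are no ties at rational states, and this restriction is vacuous.

There are $N$ steps per unit of time, and $\bar X^N(t)$ is the affine interpolation. The mean dynamic is
$$\dot x\in BR(x)-x.\tag{1}$$

### 2.2 Admissible solutions and the invasion graph

A state $w\in X$ is a *restricted equilibrium* if all strategies in its support earn the same payoff $v(w)$. We call it *admissible* if $v(w)\ge0$. An unused strategy *gains* at $w$ if it earns more than $v(w)$, and *loses* if it earns less. The game is *nondegenerate* if at every admissible restricted equilibrium, every unused strategy gains or loses.

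In a nondegenerate game, the linear equations for an admissible restricted equilibrium with support $T$ are nonsingular. Otherwise we could move along a line of solutions, without lowering $v$, until a weight vanished. We write $w^T$ for the equilibrium when it exists.

The *invasion graph* has as vertices the proper subsets $T\subset S$ for which $w^T$ exists. For $T\ne T'$, there is an edge $T\to T'$ if all of $T'\setminus T$ gain at $w^T$ and all of $T\setminus T'$ lose at $w^{T'}$. This is the graph of Hofbauer and Schreiber (2022), restricted to admissible equilibria.

Let $x^*$ be an interior Nash equilibrium. The substitution $x(t)=x^*+e^{-t}y(e^t-1)$ turns (1) into the scale invariant inclusion
$$\dot y\in BR(y)-x^*,\qquad y\in TX.\tag{2}$$
A solution of (2) is *admissible* if
$$\Psi(t)=\max_i(Ay(t))_i+v(x^*)t$$
is nondecreasing. The proof of Lemma 5.3 shows that only admissible solutions approximate the process. The round trips in Zeeman's game are not admissible, since they begin by heading for $(\frac45,0,\frac15)$, where $v=-\frac45$.

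### 2.3 Excitable games

Let $d\ge5$. We call $\mathcal R=\{1,2,3,4\}$ the *ring* and $\mathcal B=S\setminus\mathcal R$ the *background*. Indices of ring strategies are read modulo 4. A vertex is *initial* if it does not contain $\mathcal B$ and no ring strategy loses there. A solution of (2) is *cyclic* if it plays the ring strategies in cyclic order forever, with exactly two best responses at each switch and one at all other times.

Between two phases in which $k$ is played, its payoff must catch up with the maximum. So the phase lengths of a cyclic solution obey
$$A_{k,k+1}t_{k+1}+A_{k,k+2}t_{k+2}+A_{k,k+3}t_{k+3}=0.\tag{3}$$

**Definition 2.1.** A nondegenerate game is *excitable* if the following conditions hold.

- (E1) There is an interior Nash equilibrium $x^*$ with $v(x^*)>0$, and some strategy gains at each vertex.
- (E2) No vertex contains $\mathcal R$. The graph has exactly one cycle, namely $\{1\}\to\{2\}\to\{3\}\to\{4\}\to\{1\}$.
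- (E3) At each vertex not containing $\mathcal B$, some strategy in $\mathcal B$ gains. Every edge into an initial vertex comes from an initial vertex.
- (E4) Recursion (3) has solutions $t^\circ,t^u$ on $\mathbb Z$ with $t^\circ_{k+4}=\Lambda t^\circ_k$ and $t^u_{k+4}=Mt^u_k$, where $1<\Lambda<M$. The first is positive and the second takes both signs. Moreover $\sum_{l\le k}A_{jl}t^\circ_l<0$ for all $j\in\mathcal B$ and $k\in\mathbb Z$.
- (E5) There are $i\in\mathcal R$, $j\in S$ and $\pi\in X$ such that $\mathrm{br}(e_i-e_j)=\mathrm{br}(e_i-\pi)=\{i\}$, and a cyclic solution starts at $e_i-\pi$.

The *exponent* of the game is
$$\theta=\frac{\log M}{\log\Lambda}-1>0.$$

Condition (E4) provides a solution of (2) that spirals out of $0$. It grows by the factor $\Lambda$ per revolution, while deviations from it grow by the factor $M$. The corresponding solution of (1) runs from $x^*$ to a Shapley polygon (see Gaunersdorfer and Hofbauer (1995)). Conditions (E1)–(E3) bring back the solutions that fall off the spiral. Condition (E5) lets the lattice process reach it.

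## 3. Results

Throughout this section the game is excitable and $N$ is large. Positive constants $c,C$, and those implicit in $\asymp$, do not depend on $N$ or $\sigma^N$. Put
$$Z(t)=\int_0^t\min(1,s^{-\theta})\,ds.$$
Thus $Z(N)$ is of order $N^{1-\theta}$, $\log N$ or $1$ according as $\theta<1$, $\theta=1$ or $\theta>1$.

### 3.1 Finite horizon behavior

The paths $\bar X^N$ are uniformly Lipschitz, so their laws are tight. By Roth and Sandholm (2013, Theorem 3.1), every limit law is carried by solutions of (1).

**Theorem 3.1.** *Suppose that $|X^N_0-x^*|=O(1/N)$.*

*(i) If $\theta\ge1$, then $\bar X^N$ converges in probability to the constant path $x^*$, uniformly on bounded intervals.*

*(ii) If $\theta<1$, then under any limit law, almost surely,*
$$\dim_H\{t\in[0,T]:x(t)=x^*\}=\theta\quad\text{for every }T>0.$$
*Moreover, no limit law is a point mass.*

In case (ii) we do not claim that the limit law is the same along all subsequences.

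### 3.2 Waiting times and stationary distributions

The next two theorems hold for a large enough constant $r_0$ and a small enough $\delta_0>0$.

**Theorem 3.2.** *From any initial state, the expected time to come within $r_0/N$ of $x^*$ is $O(\log N)$. If $|X_0^N-x^*|=O(1/N)$ and $\delta\in(0,\delta_0]$ is fixed, the expected time to reach distance $\delta$ from $x^*$ is of order*
$$N^{\theta-1}Z(N)\asymp\begin{cases}1&\text{if }\theta<1,\\ \log N&\text{if }\theta=1,\\ N^{\theta-1}&\text{if }\theta>1.\end{cases}$$

**Theorem 3.3.** *Let $\mu^N$ be any stationary distribution. Uniformly for $2r_0/N\le\delta\le\delta_0$,*
$$\mu^N(|x-x^*|\le\delta)\asymp\frac{Z(N\delta)}{Z(N)},\qquad\mu^N(|x-x^*|\ge\delta)\asymp\frac{Z(N)-Z(N\delta)}{Z(N)}.$$

So $\mu^N$ converges to the point mass at $x^*$ if and only if $\theta\ge1$. If $\theta<1$, every limit point gives the $\delta$-ball around $x^*$ a mass of order $\delta^{1-\theta}$.

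All three theorems follow from an estimate for excursions. Let $W_k=N(X^N_k-x^*)$, and call $|W_k|$ the *radius*. Given $r_0$ and an integer $L\ge1$, an *excursion* starts in the ball $\{|W|\le r_0\}$ and ends at the first step $\Delta\ge L$ at which the process is in this ball. Its height is $H=\max_{k\le\Delta}|W_k|$.

**Proposition 3.4.** *For every large enough $r_0$ there are $L$ and $\delta_1\in(0,1)$ such that the following hold uniformly in the starting state.*

*(i) For $\varrho\ge1$,*
$$\mathbb P(H\ge\varrho)\le C\varrho^{-\theta},\qquad\mathbb E\,\#\{k<\Delta:|W_k|\le\varrho\}\le CZ(\varrho),\qquad\mathbb E\Delta\le CZ(N).$$
*If also $\varrho\le N/2$, then $\mathbb E\,\#\{k<\Delta:|W_k|\ge\varrho\}\le C(Z(N)-Z(\varrho))$.*

*(ii) Let $1\le\varrho\le\delta_1N$. With probability at least $c\varrho^{-\theta}$, we have $H\ge\varrho$, and $|W_k|\ge ck$ from step $L$ until the radius first reaches $\varrho$.*

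*(iii) From any state in the simplex, the expected number of steps to reach the ball is at most $CN\log N$.*

## 4. An Open Set of Excitable Games

Fix $\lambda>1$ and put $\gamma=1+\lambda+\lambda^2$. Write $x_O=x_1+x_3$ and $x_E=x_2+x_4$, and consider the linear payoffs
$$\begin{aligned}
F_1&=-x_1-\gamma x_2+K(2x_7-x_5-x_6),&\quad F_5&=-x_5-2\lambda x_E,\\
F_2&=-x_2-\gamma x_3+K(2x_8-x_5-x_6),&F_6&=-x_6-2\lambda x_O,\\
F_3&=-x_3-\gamma x_4+K(2x_7-x_5-x_6),&F_7&=-x_7+2(x_5-x_6)-D^2(x_O+x_E),\\
F_4&=-x_4-\gamma x_1+K(2x_8-x_5-x_6),&F_8&=-x_8+2(x_6-x_5)-Dx_O-D^3x_E.
\end{aligned}\tag{4}$$
Adding 1 to every coefficient gives a matrix with zero diagonal.

The ring produces the spiral, which is unstable to an imbalance between odd and even phases. A large imbalance lets strategy 5 or 6 take over. The ring strategies can then return only with the help of 7 and 8, and the order in which they return leads to $x^*$.

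**Theorem 4.1.** *Let $K$ be large enough given $\lambda$, and $D$ large enough given $\lambda$ and $K$. Then game (4) is excitable, with exponent*
$$\theta=\frac{\log(1+\lambda)}{\log\lambda}-1.$$
*All nearby $8\times8$ games are excitable, and their exponents vary continuously.*

Every $\theta>0$ occurs, and $\theta=1$ when $\lambda$ is the golden ratio. For $\lambda=\frac32$ the waiting time in Theorem 3.2 is about $N^{0.26}$. For $\lambda=2$ the payoffs can be taken to be integers, and the visits to $x^*$ have dimension $\log_23-1$.

## 5. Proofs

### 5.1 Proof of Proposition 3.4

We write $u=Ay$. The *gap* of strategy $j$ is $\max_iu_i-u_j$. By nonsingularity, the payoff differences determine $y\in TX$.

#### 5.1.1 Coordinates near the spiral

By (E2), $A_{\kappa+1,\kappa}>0>A_{\kappa,\kappa+1}$ on the ring. Let $\Pi_\kappa$ project $TX$ along $e_\kappa-x^*$ onto $\{u_\kappa=u_{\kappa+1}\}$, and let $P=\Pi_4\Pi_3\Pi_2\Pi_1\Pi_0$.

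For $t=t^\circ$ or $t=t^u$, equation (3) gives $\sum_{l\le\kappa}A_{il}t_l=0$ when $i\equiv\kappa$ or $\kappa+1$. For $t=t^\circ$ the sum is negative for every other strategy, by the signs just noted and (E4). So the points $\sum_{l\le\kappa}t^\circ_l(e_l-x^*)$ are the corners of a cyclic solution, the *spiral*. The nonzero vectors
$$y^\circ=\sum_{l\le0}t^\circ_l(e_l-x^*),\qquad y^u=\sum_{l\le0}t^u_l(e_l-x^*)$$
satisfy $Py^\circ=\Lambda y^\circ$ and $Py^u=My^u$. Also $P$ is the identity on $\{u_1=u_2=u_3=u_4\}$, which has codimension 3. Hence there is a unique decomposition
$$\Pi_0y=R(y)\,y^\circ+\Omega(y)\,y^u+\zeta(y)$$
with $\zeta(y)$ in that subspace. Define the *tube* and the *exit cone* by
$$\mathcal T=\{|\Omega|,|\zeta|\le\eta R,\ \ 0\le u_4-u_1\le\eta R\},$$
$$\mathcal E=\{\eta R\le|\Omega|\le2M\eta R,\ \ |\zeta|\le\eta R,\ \ u_1=u_4\}.$$

From $y\in\mathcal T\setminus\{0\}$, the polygonal path through $\Pi_0y,\Pi_1\Pi_0y,\dots,Py$ has phases $0,\dots,4$. Its total duration $\bar t(y)$ is linear in $y$. We fix $\eta$ so small that this path inherits the spiral's strict inequalities:

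- Phases $1,\dots,4$ have lengths $\asymp R$.
- At the end of phase $\kappa$, all strategies other than $\kappa,\kappa+1$ have gaps at least $cR$.
- On $\mathcal T\cup\mathcal E$, all strategies other than $4,1$ have gaps at least $cR$.

#### 5.1.2 Admissible solutions

Let $\mathcal N=\{y:\mathcal R\subset\mathrm{br}(y)\}$ and $\mathcal C=\{y:\mathcal B\subset\mathrm{br}(y)\}$, so that $\mathcal N\cap\mathcal C=\{0\}$. A *piece* at vertex $T$ is a maximal open interval on which $\mathrm{br}(y)=T$ and $\dot y=w^T-x^*$. Pieces are bounded, because some gap shrinks at a constant rate, by (E1).

**Lemma 5.1.** *While an admissible solution is outside $\mathcal N$, it consists of locally finitely many pieces, and consecutive pieces are joined by edges. It spends zero time in $\mathcal N\setminus\{0\}$.*

*Proof.* Put $w=\dot y+x^*$. For almost every $t$, all $i\in\mathrm{br}(y(t))$ satisfy $(Aw)_i=\Psi'(t)\ge0$. So $w$ is an admissible restricted equilibrium, and by nondegeneracy its support equals $\mathrm{br}(y(t))$. With (E2), this gives the last claim.

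Suppose a piece at $T$ is followed by one at $T'$. The gaps of $T'\setminus T$ fall to zero on the first, and those of $T\setminus T'$ rise from zero on the second. So $T\to T'$ is an edge.

We prove finiteness near a time $t_0$ by induction on the size of $U=\mathrm{br}(y(t_0))$, where $\mathcal R\not\subset U$. On an interval around $t_0$ we have $\mathrm{br}(y)\subset U$. Consider a component of the open subset where $\mathrm{br}(y)\ne U$. By induction, the solution there follows a path among subsets of $U$. That subgraph is acyclic, so the path is finite, say from $T$ to $T'$.

If $\mathrm{br}(y)=U$ at both ends of the component, then all of $U\setminus T$ lose at $T$ and all of $U\setminus T'$ gain at $T'$. Then $T'\ne T$ and $T'\to T$ is an edge, which closes a cycle. This is impossible. So the set where $\mathrm{br}(y)=U$ is a point or an interval, and it contributes at most one piece. ■

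For small $\eta'>0$, let $\mathcal K$ be the closed cone on which all background gaps are at most $\eta'|y|$. Its interior contains $\mathcal C\setminus\{0\}$. We say that a closed cone $\mathcal A$ *leads to* an open set $\mathcal O$ if every admissible solution from a unit vector in $\mathcal A$ meets $\mathcal O$, and does so before meeting $0$.

**Lemma 5.2.** *(i) $TX$ leads to $\{|y|<\frac12\}\cup\operatorname{int}\mathcal T$. (ii) $\mathcal E$ leads to $\operatorname{int}\mathcal K$. (iii) $\mathcal K$ leads to $\{|y|<\frac12\}\cap\operatorname{int}\mathcal K$.*

*Proof.* A forward infinite path of pieces ends up on the cycle. Its phase lengths are then $Rt^\circ_\kappa+\Omega t^u_\kappa$, with $R,\Omega$ evaluated at a switch from 4 to 1. They are all positive, so (E4) forces $\Omega=0$ and $R>0$. Such a path takes infinite time and enters $\operatorname{int}\mathcal T$.

Consider a maximal time interval outside $\mathcal N$ that uses no initial vertex. If it is bounded, it has a last piece, at which all unused ring strategies gain. That vertex is not initial, so it contains $\mathcal B$. The solution therefore runs through $\mathcal C\setminus\{0\}$ to $0$. If the interval is unbounded, the path is infinite.

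(i) An interval that begins in $\mathcal N$ starts either with infinitely many turns of the cycle or with a vertex at which all unused ring strategies lose. By (E2) and (E3) it uses no initial vertex. Since no time is spent in $\mathcal N\setminus\{0\}$, every admissible solution either reaches $0$ or ends up on the cycle.

(ii) The first piece is at $\{1\}$, so no initial vertex is used. The path cannot stay on the cycle, because $\Omega\ne0$. By (E2) it cannot return to the cycle after leaving. So it meets $\mathcal C\setminus\{0\}$.

(iii) If $\eta'$ is small, some ring gap is at least $c$ initially, and it stays positive for a time $c'$. During that time no vertex is repeated. On a piece whose vertex does not contain $\mathcal B$, some background gap shrinks, by (E3). So the piece lasts at most $C$ times the largest background gap, and multiplies that gap by at most $C$. Hence a vertex containing $\mathcal B$ is reached by time $C\eta'<c'$. By (E3), no edge leaves the class of such vertices. The solution therefore stays in $\mathcal C$ and reaches $0$ after finitely many pieces. ■

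#### 5.1.3 Deterministic approximation at every scale

Let $q=1-1/N$, and put
$$Y_k=q^{-k}W_k,\qquad h_k=q^{-k-1},\qquad s_k=\sum_{j<k}h_j=N(q^{-k}-1),\qquad\xi_k=X^N_k-e_{J_k}.$$
The $\xi_k$ are bounded martingale differences, $I_k\in\mathrm{br}(Y_k)$, and
$$Y_{k+1}=Y_k+h_k(e_{I_k}-x^*+\xi_k),\qquad X^N_k=x^*+\frac{Y_k}{N+s_k}.\tag{5}$$

**Lemma 5.3.** *Suppose that $\mathcal A$ leads to $\mathcal O$. There are $T,c>0$ with the following property. If $W_0$ is within a fixed distance of $\mathcal A$ and $r=|W_0|$ is large, then with probability at least $1-e^{-\sqrt r}$ there is $k\le Tr$ such that $Y_k/r\in\mathcal O$ and $|W_j|\ge cr$ for all $j\le k$.*

*Proof.* Admissible solutions are uniformly Lipschitz, and locally uniform limits of them are admissible solutions. By compactness there is $T$ such that every admissible solution on $[0,T]$ from a unit vector of $\mathcal A$ meets $\mathcal O$ before time $T$, with norm above $1/T$ until then.

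Since $r\le2N$, we have $h_k\le C$ for $k\le Tr$. Since $A_{ii}=0$, the quantity $\Psi_k=\max_i(AY_k)_i+v(x^*)s_k$ satisfies
$$\Psi_{k+1}-\Psi_k\ge h_k(A\xi_k)_{I_k}.$$
The right side is a martingale difference, because $I_k$ and $J_k$ are conditionally independent. By Azuma's inequality, with probability at least $1-e^{-\sqrt r}$ its partial sums and those of $h_k\xi_k$ have size at most $r^{4/5}$ up to step $Tr$.

Take any sequence of paths in this event with $r\to\infty$, and interpolate the points $(s_k/r,Y_k/r)$. By (5) and the convergence theorem for upper semicontinuous convex-valued inclusions (Aubin and Cellina (1984, Section 1.4)), a subsequence converges uniformly on $[0,T]$ to a solution of (2). This solution is admissible and starts at a unit vector of $\mathcal A$. So the conclusion cannot fail along the whole sequence. ■

#### 5.1.4 One revolution

Suppose that $W_0\in\mathcal T$ and that $r=R(W_0)\le CN$ is large. Let phase $\kappa=0,1,\dots$ of the process end at the first step, from its beginning on, at which $u_{\kappa+1}\ge u_\kappa$. Put $k_0=0$ and $y_0=Y_0$. For $m\ge1$, let $k_m$ be the end of phase $4m$ and let $y_m=\Pi_0Y_{k_m}$. *Revolution $m$* runs from $k_m$ to $k_{m+1}$. Set
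$$r_m=r\Lambda^m,\qquad n_m=\min(r_m,N),\qquad m_1=\lceil\beta\log N\rceil,$$
where $\beta\ge1$ is fixed with $\beta\theta\log\Lambda\ge\theta+3$. We consider only $m\le2m_1$. For each $a>0$,
$$\sum_{m\le2m_1}n_m^{-a}\to0\quad\text{as }r\to\infty,\text{ uniformly in }N.\tag{6}$$

Let $\varepsilon\in(0,\frac1{12}]$; its value is fixed in the proof of Lemma 5.5. Revolution $m$ *fails*, and is stopped, as soon as
$$\Big|\sum_{i=j}^{k-1}h_i\xi_i\Big|>\frac{r_m}{n_m}\,n_m^\varepsilon\sqrt{k-j}\quad\text{for some }k_m\le j<k.$$
The process *exits* at $m$ if $|\Omega(y_m)|>\eta R(y_m)$. It is *alive* at $m$ if it has neither failed nor exited by step $k_m$.

**Lemma 5.4.** *If the process is alive at $m$, then $y_m\in\mathcal T$, $R(y_m)/r_m\in[\frac12,2]$ and $N+s_{k_m}\asymp N+r_m$. Given the past, the following hold.*

*(i) Revolution $m$ takes at most $Cn_m$ steps, during which the radius is $\asymp n_m$. It fails with probability at most $\exp(-n_m^\varepsilon)$.*

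*(ii) Unless it fails, both $y_{m+1}-Py_m$ and $s_{k_{m+1}}-s_{k_m}-\bar t(y_m)$ are $O(r_mn_m^{\varepsilon-1/2})$.*

*(iii) The law of $\Omega(y_{m+1})-M\Omega(y_m)$, defined arbitrarily on failure, is within Kolmogorov distance $Cn_m^{-1/6}$ of a centered normal law with variance $V(y_m,s_{k_m})\asymp r_m^2/n_m$. The function $V$ is deterministic. For small $\delta$, moving its arguments by $\delta r_m$, with the first remaining in $\mathcal T$, changes it by a factor $1+O(\delta)$.*

*Proof.* The first sentence follows by induction from (ii) and (6). Write $n=n_m$ and $h=r_m/n_m$, and number the phases $0,\dots,4$. For $O(n)$ steps we have $h_k\asymp h$. Azuma's inequality bounds the probability of failure during them by $Cn^2\exp(-cn^{2\varepsilon})$.

Absent failure, we compare the process with the polygonal path $y(t)$ from $y_m$, one phase at a time. Suppose that phase $\kappa\ge1$ begins within $O(hn^{1/2+\varepsilon})$ of the corresponding corner. Near the corner only $\kappa-1$ and $\kappa$ can be best responses. Under either, $u_\kappa-u_{\kappa-1}$ has drift at least $ch$ per step. After $l$ steps it is at least $chl-Chn^\varepsilon\sqrt l$, which is positive for $l>Cn^{2\varepsilon}$.

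From then on $\kappa$ is the only best response, and the process stays within $O(hn^{1/2+\varepsilon})$ of the path. Along the path, $u_{\kappa+1}-u_\kappa$ rises at a constant rate. So the phase ends within $O(hn^{1/2+\varepsilon})$ of the next corner, in space and in the time $s$, with overshoot $O(h)$. Phase 0 is the same without the initial switch. This proves (i) and (ii).

For (iii), put $\ell_\kappa=\Omega\circ\Pi_4\cdots\Pi_\kappa$. Then $\ell_0=M\Omega$, $\ell_4=\Omega$ and $\ell_\kappa(e_\kappa-x^*)=0$. Also $\ell_\kappa=\ell_{\kappa+1}$ on $\{u_\kappa=u_{\kappa+1}\}$. Writing $\kappa(k)$ for the current phase, we obtain from (5) that, absent failure,
$$\Omega(y_{m+1})-M\Omega(y_m)=\sum_{k_m\le k<k_{m+1}}h_k\ell_{\kappa(k)}(\xi_k)+O(hn^{2\varepsilon}).\tag{7}$$
The sum, stopped at failure, is a martingale with $O(n)$ increments of size $O(h)$. Absent failure, its predictable variation is $V(y_m,s_{k_m})+O(h^2n^{1/2+\varepsilon})$, where
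$$V(y,s)=\int_0^{\bar t(y)}\frac{N+s+t}{N}\operatorname{Var}_{J\sim x(t)}\!\big[\ell_{\kappa(t)}(e_J-x^*)\big]\,dt,\qquad x(t)=x^*+\frac{y(t)}{N+s+t}.$$
We read the variance as a polynomial in $x(t)$. The upper bound and the Lipschitz property of $V$ follow from this formula.

For the lower bound, note that $\ell_1,\dots,\ell_4$ are not all equal. Otherwise $\Omega$ would vanish on every $e_\kappa-x^*$, and hence on $y^u$. Choose $\kappa\in\{1,2,3\}$ with $\ell_{\kappa+1}\neq\ell_\kappa$. Their difference is a nonzero multiple of $u_{\kappa+1}-u_\kappa$, so
$$\ell_{\kappa+1}(e_\kappa-x^*)\ne0=\ell_{\kappa+1}(e_{\kappa+1}-x^*).$$
In the second half of phase $\kappa+1$, both $x_\kappa(t)$ and $x_{\kappa+1}(t)$ are bounded below. If $r_m/N$ is small, this holds because $x(t)$ is near $x^*$. Otherwise it holds because each strategy has just been played for a time of order $N+s$. Thus $V\asymp h^2n$.

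Finally, we use the bound of Heyde and Brown (1970), in the form given by Haeusler (1988). For martingale differences $d_i$, the Kolmogorov distance of $\sum d_i$ from the standard normal law is at most
$$C\Big(\sum\mathbb Ed_i^4+\mathbb E\big(\textstyle\sum\mathbb E[d_i^2\mid\mathcal F_{i-1}]-1\big)^2\Big)^{1/5}.$$
For the normalized sum in (7) this is $O(n^{(2\varepsilon-1)/5})=O(n^{-1/6})$. The remainder in (7) adds $O(n^{2\varepsilon-1/2})$. ■

#### 5.1.5 Many revolutions

**Lemma 5.5.** *If $\varepsilon$ is small and $r$ is large, then for all $m\le m_1$,*
$$\mathbb P(\text{alive at }m)\le C\sqrt r\,\Lambda^{-\theta m}.$$
*If $|\Omega(W_0)|\le\sqrt r$, this probability is also at least $c\Lambda^{-\theta m}$.*

*Proof.* Put
$$\omega_m=M^{-m}\Omega(y_m),\qquad b_m=M^{-m}r_m=r\Lambda^{-\theta m},\qquad\sigma_m=b_m/\sqrt{n_m}.$$
Being alive at $m$ implies $|\omega_m|\le2\eta b_m$, and exiting at $m$ implies $|\omega_m|>\eta b_m/2$.

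Stop at the first exit or at $2m_1$, and let $\omega^*$ be the final value of $\omega_m$. Set $\omega^*=\infty$ if a failure comes first. We estimate $G(a)=\mathbb P(|\omega^*|\le a)$.

By Lemma 5.4(ii) and a geometric sum, if the process is alive at $m$ and never fails, then
$$|\omega^*-\omega_m|\le L_m\sigma_m,\qquad L_m=Cn_m^\varepsilon\ge1.\tag{8}$$
By (6), the conditional probability of no later failure is at least $\frac12$.

Let $E_m$ be the event that the process is alive at $m$ and $|\omega_m|\le2L_m\sigma_m$. Since $\sigma_m<\eta b_m/2$, we have for $m\le m_1$
$$\{|\omega^*|\le\sigma_m\}\subset E_m,\qquad\mathbb P(E_m)\le2G(3L_m\sigma_m).\tag{9}$$

*Step 1: normal approximation on $E_m$.* Condition on the past at $k_m$. Write $n=n_m$ and $J=\lfloor\alpha\log n\rfloor$. Here $\alpha\in(0,1)$ depends only on the game, and is so small that $(2\|P\|)^J\le n^{1/8}$ and $\Lambda^{\theta J}\le n^{1/4}$.

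Absent failure, (8) rules out an exit in the next $J$ revolutions. By Lemma 5.4(ii), for $m\le j\le m+J$ the pair $(y_j,s_{k_j})$ is within $r_jn^{-1/4}$ of the pair obtained by iterating $(y,s)\mapsto(Py,s+\bar t(y))$ from step $k_m$. So the variances in Lemma 5.4(iii) are known at step $k_m$, up to factors $1+O(n^{-1/4})$.

Replace the next $J$ increments of $\omega$ by independent normal variables with these variances, one at a time, starting with the last. Each replacement costs $O(n^{-1/6})$ in Kolmogorov distance. By (8), the increments after these sum to at most $L_m\sigma_m\Lambda^{-\theta J}$.

Now set $c_1=\frac13\min(\alpha\theta\log\Lambda,\frac16)$ and $\varepsilon=c_1/4$. On $E_m$, the conditional law of $\omega^*$ is then within Kolmogorov distance $n^{-2c_1}$ of a normal law with mean $\omega_m$ and standard deviation $\varsigma_m\asymp\sigma_m$, where $\varsigma_m$ is known at step $k_m$. With $\varphi$ the standard normal density, (9) gives, for $a\le\sigma_m$,
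$$\frac{G(a)}a=\mathbb E\Big[\frac2{\varsigma_m}\varphi\Big(\frac{\omega_m}{\varsigma_m}\Big);E_m\Big]+O\Big(\frac a{\sigma_m^2}+\frac{n_m^{-2c_1}}a\Big)\mathbb P(E_m).\tag{10}$$

*Step 2: comparing scales.* Put $a_m=\sigma_mn_m^{-c_1}$, $f_m=G(a_m)/a_m$ and $f_m^*=\max(1/\sigma_0,f_0,\dots,f_m)$. The $a_m$ decrease, and $a_{m+1}\asymp a_m$.

By (9) and the normal approximation for $m=0$, we have $G(a)\le Ca/\sigma_0$ for $a\ge a_0$. By monotonicity, $G(a)\le Caf^*_m$ for all $a\ge a_m$. Apply (10) with $a=a_m$ and with $a=a_{m+1}$, subtract, and use (9). This gives
$$|f_{m+1}-f_m|\le Cn_m^{-c_1}\frac{G(3L_m\sigma_m)}{\sigma_m}\le Cn_m^{-c_1/2}f_m^*.$$
By (6), it follows that $f_m=f_0+o(1/\sigma_0)$ as $r\to\infty$, uniformly in $m\le m_1$. Hence $G(a)\le Ca/\sigma_0$ for all $a\ge a_{m_1}$.

If $|\omega_0|\le\sqrt r\le\sigma_0$, the normal approximation also gives $G(a)\ge ca/\sigma_0$ on $[a_0,\sigma_0]$. The estimate for $f_m$ extends this bound to $[a_{m_1},\sigma_0]$.

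*Step 3.* By (8) and the exit rule,
$$G(\eta b_m/2)\le\mathbb P(\text{alive at }m)\le2G(Cb_m).$$
Since $b_m/\sigma_0\asymp\sqrt r\,\Lambda^{-\theta m}$, the lemma follows. ■

#### 5.1.6 The upper bounds

From a state outside the ball, we divide the path into *attempts*. An attempt consists of *moves*, in four stages. The clock in (5) is restarted for each use of Lemma 5.3 and at the start of stage 2.

1. Apply Lemmas 5.2(i) and 5.3 repeatedly, until the process is in $\mathcal T$. Every successful move but the last at least halves the radius.
2. Run revolutions until an exit. At that point $W$ is within $O(1)$ of $\mathcal E$, by Lemma 5.4 and the overshoot bound in its proof.
3. Apply Lemmas 5.2(ii) and 5.3 once, to reach $\mathcal K$.
4. Apply Lemmas 5.2(iii) and 5.3 repeatedly. Each successful move ends in $\mathcal K$ and at least halves the radius.

We stop when the ball is entered. A move that uses Lemma 5.3 fails as soon as it exceeds the time limit or falls below the radius bound of that lemma. Being alive at $m_1$ also counts as a failure. By Lemma 5.5 and the choice of $\beta$, this has probability at most $N^{-\theta-2}$. After any failure a new attempt begins.

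A move from radius $\varrho$ lasts at most $C\varrho$ steps, keeps the radius $\asymp\varrho$, and fails with probability at most $\exp(-c\varrho^\varepsilon)$. The number of moves in an attempt that start at a radius in $[2^j,2^{j+1})$ is $O(1)$ if $2^j\le cN$, and $O(j)$ in any case. So the radius $r'$ after a failure satisfies
$$\mathbb E\big[(r')^{\theta+1/2};\text{ failure}\big]\le C\sum_{2^{j+1}>r_0}j\,2^{j(\theta+1/2)}e^{-c2^{j\varepsilon}}+\frac CN\le\frac12,\tag{11}$$
provided $r_0$ and $N$ are large. In particular, the expected number of attempts is at most 2.

Define the *size* $\Theta$ of an attempt as the largest of its initial radius and the values $r_m$ of the revolutions it begins. By Lemma 5.5, an attempt from radius $r$ has $\mathbb P(\Theta\ge s)\le Cr^{\theta+1/2}s^{-\theta}$. Summing over attempts and using (11), we get, for a bounded initial radius,
$$\mathbb E\,\#\{\text{attempts of size at least }s\}\le C\min(1,s^{-\theta}).\tag{12}$$

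An attempt of size $\Theta$ has height at most $C\Theta$ and lasts at most $CN\log(1+\Theta/N)$ steps. For $\varrho\le cN$, it spends at most $C\min(\Theta,\varrho)$ steps at radii up to $\varrho$. Integrating these bounds against (12) proves (i). In particular, the expected duration is at most
$$C\int_0^\infty\frac{\min(1,s^{-\theta})}{1+s/N}\,ds\le CZ(N),$$
which also covers the occupation bound for $\varrho>cN$. The expected time at radii above $\varrho$ is at most
$$C\varrho^{1-\theta}+C\int_\varrho^\infty\frac{s^{-\theta}}{1+s/N}\,ds,$$
which is $O(Z(N)-Z(\varrho))$ for $\varrho\le N/2$. The first $L$ steps of an excursion affect only the constants.

Since $\Theta$ is at most a fixed power of $N$, any attempt lasts $O(N\log N)$ steps. This proves (iii).

#### 5.1.7 The lower bound

Take $i,j,\pi$ from (E5). At bounded radius, each value of $J_k$ has conditional probability bounded below. So we may prescribe a bounded number of these values at a bounded cost in probability.

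First, with probability at least $c$, strategy $i$ is adopted within a bounded number of steps. To see this, prescribe $J_k=i$ for $\lceil3r_0\rceil$ steps. If $i$ has not been adopted by then, its coordinate in $W$ is at most $-2r_0$, so it must be adopted before the process reenters the ball. By (12), reentry occurs in a bounded number of steps with probability at least $\frac12$.

At the first adoption of $i$, and for a fixed large number of further steps, prescribe $J_k=j$. This makes $i$ the unique best response, by as large a margin as we wish. Next prescribe $r$ values of $J_k$ whose running counts follow the proportions $\pi$ up to a bounded error. Strategy $i$ remains the unique best response, and we reach $r(e_i-\pi)+O(1)$.

The cyclic solution from $e_i-\pi$ is the only solution from that point, because its switches are transversal. As in Lemma 5.2, it has $\Omega=0$ at its switches from 4 to 1. So for any $\eta''>0$ it meets the open cone
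$$\{|\Omega|<\eta''R,\ \ |\zeta|<\eta R/2,\ \ \eta R/3<u_4-u_1<2\eta R/3\}.$$
By Lemma 5.3, the process reaches this cone with probability at least $\frac12$, with $R\asymp r$.

There $I_k=4$, so a step changes $\Omega(W)$ by $-\Omega(e_{J_k}-x^*)$. These numbers take both signs, since they are not all zero and their $x^*$-average is zero. Prescribing $O(\eta''R)$ further steps therefore makes $|\Omega|\le C$. If $\eta''$ is small, the state is still in $\mathcal T$.

Fix $r$ so large that Lemma 5.5 applies and that the subsequent revolutions stay outside the ball. Let $L$ bound the number of steps used so far. While the process is alive and $r_m\le N$, its radius during revolution $m$ is $\asymp r_m$, and at most $L+Cr_m$ steps have elapsed. The lower bound of Lemma 5.5, with $r_m\asymp\varrho$, proves (ii). ■

### 5.2 Proof of Theorem 3.1

Take $r_0$ large enough that the initial states lie in the ball. Let $0=\tau_0<\tau_1<\cdots$ be the starting steps of successive excursions, and let $\Delta_i$ be their lengths. The radius changes by at most $\sqrt2$ per step. So Proposition 3.4 gives, conditionally on the past,
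$$\mathbb P(\Delta_i>\varrho)\ge c\varrho^{-\theta}\ \ (1\le\varrho\le cN),\qquad\mathbb E\min(\Delta_i,\varrho)\asymp Z(\varrho)\ \ (1\le\varrho\le N).\tag{13}$$

Let $\nu(t)=\#\{i:\tau_i\le tN\}$. The sum of $\min(\Delta_i,tN)$ over these $i$ lies between $tN$ and $2tN$. Taking expectations shows that $\mathbb E\nu(t)\asymp N/Z(N)$ for each fixed $t>0$.

(i) The probability of reaching distance $\delta$ by time $t$ is at most $C(\delta N)^{-\theta}\mathbb E\nu(t)=O(N^{1-\theta}/Z(N))$. This tends to zero if $\theta\ge1$.

(ii) Now $\mathbb E\nu(t)\asymp N^\theta$. Let $x(\cdot)$ have a limit law, and put $\mathcal Z=\{t:x(t)=x^*\}$.

*Upper bound.* By Proposition 3.4(i), the expected time up to $T+1$ that $\bar X^N$ spends within $\delta$ of $x^*$ is at most $CN^{\theta-1}Z(\delta N)\le C\delta^{1-\theta}$ for $\delta\ge1/N$. This bound passes to $x(\cdot)$. Since $x(\cdot)$ is Lipschitz, the expected number of intervals $[l\delta,(l+1)\delta]$ meeting $\mathcal Z\cap[0,T]$ is at most $C\delta^{-\theta}$. By Fatou's lemma, this set almost surely has finite $\theta$-dimensional Hausdorff measure.

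*Lower bound.* Let $\chi^N$ be the measure with mass $N^{-\theta}$ at each point $\tau_i/N$. Take an interval $U$ of length $\delta\in[1/N,c]$. By (13), the number of these points in $U$ is dominated by a geometric variable of mean $C(\delta N)^\theta$. Hence
$$\mathbb E\,\chi^N(U)^p\le C_p\delta^{\theta p}\quad\text{for all }p\ge1.$$
Along a further subsequence, $(\bar X^N,\chi^N)$ converges in law to $(x,\chi)$. The measure $\chi$ is carried by $\mathcal Z$ and obeys the same moment bounds. By the Borel–Cantelli lemma, for each $\theta'<\theta$, almost surely all small enough dyadic intervals $U\subset[0,T+1]$ satisfy $\chi(U)\le|U|^{\theta'}$.

Markov's inequality and (13) give
$$\mathbb P(\nu(T)\le aN^\theta)\le C(aN^\theta+1)\frac{Z(TN)}{TN}\le C_Ta+o(1).$$
So $\chi([0,T])>0$ almost surely. The mass distribution principle yields $\dim_H(\mathcal Z\cap[0,T])\ge\theta$. It suffices to apply both bounds for rational $T$.

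*Randomness.* Call an excursion *long* if the event of Proposition 3.4(ii) occurs with $\varrho=\delta_1N$. A long excursion lasts at least $c'N$ steps, with $|W_k|\ge ck$ for $L\le k\le c'N$. For $t<c'$, at most one long excursion starts by time $t$. The probability that one does is therefore at least $cN^{-\theta}\mathbb E\nu(t)$, which is bounded below.

So for each $t\in(0,c')$, the limit avoids $x^*$ on $(t,c']$ with positive probability. A deterministic limit would avoid $x^*$ on $(0,c']$, contrary to the lower bound. ■

### 5.3 Proof of Theorem 3.2

The first claim is Proposition 3.4(iii). Put $\delta_0=\delta_1/2$. Each excursion reaches height $\delta N$ with conditional probability $\asymp N^{-\theta}$. So the number of excursions up to and including the first that does has mean $\asymp N^\theta$.

The number of steps needed lies between $\sum\min(\Delta_i,\delta N/2)$ and $\sum\Delta_i$, summed over these excursions. By (13) and Proposition 3.4(i), both sums have mean $\asymp N^\theta Z(N)$. Dividing by $N$ gives the result. ■

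### 5.4 Proof of Theorem 3.3

We may assume that $\mu^N$ is ergodic. Its recurrent class meets the ball, by Proposition 3.4(iii). Start an excursion from a stationary law of the chain $(X^N_{\tau_i})$ within this class. Then the $\mu^N$-measure of a set is the expected number of steps that the excursion spends there, divided by $\mathbb E\Delta\asymp Z(N)$.

Put $\varrho=N\delta$. Both upper bounds follow from Proposition 3.4(i). The first $\min(\Delta,\varrho/4)$ steps have radius at most $\varrho$, so (13) gives the first lower bound. At least $c(H-\varrho)_+$ steps have radius at least $\varrho$, and
$$\mathbb E(H-\varrho)_+\ge c\int_\varrho^{\delta_1N}s^{-\theta}ds\asymp Z(N)-Z(\varrho).$$
This gives the second. ■

### 5.5 Proof of Theorem 4.1

We work with the payoffs (4), for which admissibility means $v\ge-1$. Assume $K\ge2$. Terms $o(1)$ refer to $D\to\infty$ with $\lambda$ and $K$ fixed. We will use
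$$F_1-F_3=-(w_1-w_3)-\gamma(w_2-w_4),\qquad F_2-F_4=-(w_2-w_4)+\gamma(w_1-w_3).\tag{14}$$

*Step 1: three kinds of support.* Let $w$ be an admissible restricted equilibrium with support $T$, and put $p=w_5+w_6$.

Suppose first that $T$ meets $\mathcal R$ but not $\{7,8\}$. Then $w_i+\gamma w_{i+1}$ is constant on $T\cap\mathcal R$. If $\mathcal R\subset T$, the four weights are equal and $v=-(1+\gamma)(1-p)/4-Kp<-1$, which is excluded. Otherwise $T\cap\mathcal R$ has no two adjacent members, since the last such pair in a run would give $w_i+\gamma w_{i+1}=w_{i+1}$.

Say $T\cap\mathcal R\subset\{1,3\}$. Then $F_5>v$, so $5\notin T$. Also $6\notin T$, since otherwise $v=-w_6-2\lambda w_O<-1$. Thus $T$ is a subset of $\{1,3\}$ or, symmetrically, of $\{2,4\}$. We call these *ring vertices*. At $\{1\}$, strategies $2,3,5$ gain and the other unused ones lose. At $\{1,3\}$, strategy 5 gains and the other unused ones lose. The other ring vertices follow the same pattern under rotation, with 6 in place of 5 at the even ones.

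Suppose next that $T$ meets $\{7,8\}$. Then $v\ge-1$ forces $w_O+w_E\le3/D$, and
$$v\le-\max(w_7,w_8)+2p\le-\tfrac12+\tfrac52p+o(1).$$
If $p=0$, the ring payoffs are at least $-o(1)$, so $T\subset\{7,8\}$. At these three vertices every unused strategy gains. If $p>0$, then $v\ge-p-o(1)$, so $p\ge\frac17-o(1)$.

We call $T$ *late* if it meets $\{5,6\}$. In all such cases the ring has mass $o(1)$ and $p\ge\frac17-o(1)$. If both 5 and 6 are used, then $w_5-w_6=o(1)$. Hence $-p-o(1)\le v\le-p/2+o(1)$.

*Step 2: gains and losses at late supports.*

(a) An unused member of $\{5,6\}$ earns $o(1)$, so it gains.

(b) If $7\notin T$, then $F_1,F_3\le-Kp<v$, so 1 and 3 are unused and lose. Likewise, 2 and 4 are unused and lose if $8\notin T$. It follows that $w_O\le3/D^2$ and $w_E\le3/D^3$.

(c) If $5\notin T$, then $F_7\le-2p<v$, so 7 is unused and loses. If $5\in T$ and $7\notin T$, then $F_7\ge-o(1)$ by (b), so 7 gains. The same holds for 6 and 8.

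(d) If $7\in T$, every unused member of $\{1,3\}$ gains. Indeed, the equation $F_7=F_5$ gives, for $i=1,3$,
$$F_i-v=5K(w_5-w_6)+w_5-2KD^2w_O+o(1),$$
and the first two terms sum to at least $\frac1{15}$. If $w_O=0$, both strategies gain. If $w_O>0$, then $w_O\ge c/D^2$, so $w_E=o(w_O)$, and (14) shows that an unused one gains.

(e) If $8\in T$ and $w_E=0$, the same calculation shows that 2 and 4 gain. Suppose exactly one of them is used. If $T$ contains both or neither of $1,3$, then (14) shows that the other gains. If $T$ contains exactly one of $1,3$, then $F_2-F_4$ is nonzero, with the sign of $w_1-w_3$.

In particular, the game is nondegenerate.

*Step 3: the graph.* Steps 1 and 2 show that some strategy gains at each vertex, and that a background strategy does if $\mathcal B\not\subset T$. By (b) and (c), a support containing $\mathcal R$ equals $S$. The initial vertices are the subsets of $\{7,8\}$. An edge into one of them must come from a smaller subset. This gives (E3).

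No edge goes from a late vertex $T$ to a ring vertex, say one inside $\{1,3\}$. Since 5 gains there, such an edge requires $5\notin T$. But then 1 and 3 lose at $T$. Among ring vertices, the only edges are those of the cycle and the edges $\{i\}\to\{i,i+2\}$.

By (a)–(d), edges between late vertices never drop any of $5,6,7,8,1,3$. So along a late cycle only 2 and 4 could change. By (e), at least one of these gains whenever it is unused, so it is never dropped. The other would have to both gain and lose at the vertex from which it is absent. Hence there is no late cycle, and (E2) holds.

*Step 4: the equilibrium.* Impose $x_1=x_3$ and $x_2=x_4$, and use the unknowns $v,x_5,\dots,x_8,D^2x_O,D^3x_E$. As $D\to\infty$, the equilibrium equations converge to a square linear system. Its unique solution has
$$x_5=x_6=-v,\qquad x_7=x_8=\Big(1-\frac1{2K}\Big)x_5,\qquad D^2x_O=D^3x_E=\frac{x_5}{2K},$$
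with $x_5+\dots+x_8=1$. So for large $D$ there is an interior equilibrium with $v>-1$. This completes (E1).

*Step 5: the spiral.* Recursion (3) reads $t_{k+3}+t_{k+2}=(\lambda+\lambda^2)t_{k+1}$. Its solutions $t^\circ_k=\lambda^k$ and $t^u_k=(-1-\lambda)^k$ give $\Lambda=\lambda^4$ and $M=(1+\lambda)^4$.

On the ring, the normalized rows 7 and 8 are negative, and rows 5 and 6 alternate between $1$ and $1-2\lambda$. Since $\lambda+(1-2\lambda)<0$, all the sums in (E4) are negative.

*Step 6: access.* The payoff vector at $e_2-e_3$ is
$$(-\gamma,\ \lambda+\lambda^2,\ 1,\ 0,\ -2\lambda,\ 2\lambda,\ 0,\ D-D^3),$$
so $\mathrm{br}(e_2-e_3)=\{2\}$.

Let $z$ list the total times for which the spiral has played each ring strategy. At the end of phase 2 we have $z_2-z_4=\lambda(z_1-z_3)>0$. Take a slightly earlier point and rescale it, so that $z_2-z_4=1$ and $z_1-z_3=b\in(0,1)$. Then $z-(e_2-be_3)=(z_1,z_4,z_1,z_4)$ on the ring. So the ring payoffs at $z$ and at $e_2-be_3$ differ by one constant on $\{1,3\}$ and another on $\{2,4\}$.

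Let $\pi=be_3+\pi_5e_5+\pi_7e_7+\pi_8e_8\in X$. Choose $\pi_7,\pi_8>0$ of order $1/K$ so that the ring payoff differences at $e_2-\pi$ equal those at $z$. The ring payoffs are then $K(1-b)+O(1)$, while the background payoffs are bounded above, uniformly in $K$ and $D$.

For large $K$, the gaps of 5 and 6 therefore exceed their values at the rescaled spiral point. The gaps of 7 and 8 are positive, and they increase under ring play. So the solution from $e_2-\pi$ has the same phases as the rescaled spiral and is cyclic. This is (E5).

*Step 7: nearby games.* Take games converging to (4), with admissible restricted equilibria of a fixed support $T$. Any limit of these is admissible, and all of $T$ tie there. By nondegeneracy its support is $T$. So each vertex of a nearby game is a vertex of (4), with the same gains and losses. Pure vertices persist, and $x^*$ persists by nonsingularity. Thus nondegeneracy and (E1)–(E3) persist.

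The multipliers $\Lambda$ and $M$ are simple eigenvalues, so they and their eigenvectors vary continuously. Hence (E4) persists.

For (E5), transfer mass $\delta/(2K)$ from $\pi_5$ to $\pi_7$ in game (4). This raises the gaps of 1 and 3 by $\delta$. It changes the lengths of phases $2,3,4$ by $\delta,-\delta,(\gamma+1)\delta$. The last two changes have opposite signs, so they are not proportional to $t^\circ$. The value of $\Omega$ at the end of phase 4 therefore changes sign with $\delta$.

In a nearby game, we can thus choose a small $\delta$ for which this value is zero. By continuity, the solution follows the cycle with regular switches until it enters the tube, whose width $\eta$ can be chosen locally uniformly in the game. Since $\Omega=0$, it returns to the tube on every revolution, and so it is cyclic. ■
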